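# The optimal gap of kernel Lipschitz certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz constant of a kernel predictor is at most its RKHS norm times the Lipschitz constant of the feature map. This certificate is widely used to train robust models, and it is known to be conservative. We determine how conservative it must be when the kernel is chosen as well as possible. Consider $n$ inputs at mutual distance at least $1$ in a ball of radius $\Delta$ in $\mathbb R^d$, with $1$-Lipschitz labels. Once $\Delta$ exceeds a constant multiple of $n^{1/d}$, we prove that the smallest constant that one kernel can certify on all such data is
$$\sqrt{n\,\min(d,\log n)\,\log(\Delta/n^{1/d})},$$
up to universal factors. The lower bound holds for every positive definite kernel. When $\Delta\ge n^{2/d}$, a Matérn kernel of smoothness $1+1/(4\log\Delta)$ is optimal, whereas every Gaussian kernel loses a power of $\Delta$. We also obtain the optimal certified radius for classification, and the optimal comparison between the Wasserstein distance and a maximum mean discrepancy on separated atomic measures.

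## 1 Introduction

A bound on the Lipschitz constant of a predictor limits the effect of every input perturbation at once. The constant itself is hard to compute, so learning methods usually control a tractable upper bound, called a certificate. The guarantee is useful only if the data can be fitted with a small certificate.

For a kernel $k$ with RKHS $\mathcal H_k$ and feature map $\varphi_k$, the standard certificate is
$$\operatorname{Lip}(h)\le \operatorname{Lip}(\varphi_k)\,\|h\|_{\mathcal H_k}.\tag{1}$$
Bietti et al. [2] use it to regularize neural networks. Van Waarde and Sepulchre [15] use it to learn nonexpansive operators between Hilbert spaces. The factor $\operatorname{Lip}(\varphi_k)$ is well understood [7, 14]. However, Cranko et al. [4] observe experimentally that (1) can be loose, and replace it by a tighter bound. These works leave open how much of the loss is unavoidable, and which kernel makes it smallest. We answer both questions, measuring the loss against the smallest Lipschitz constant compatible with the data.

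To our knowledge, the following bounds were available. A loss of order $\sqrt n$ follows from the geometry of Lipschitz-free spaces [5]. A Gaussian kernel with a diagonally dominant Gram matrix loses $O(\Delta\sqrt{n\log n})$. In the dual language of kernel mean embeddings, [1, 16] show that smooth features cannot be bi-Lipschitz for the Wasserstein distance when points may be arbitrarily close. We improve the upper bound exponentially in its dependence on $\Delta$, and prove a matching lower bound in all three parameters.

Section 2 states the main theorem and the estimates behind it. Section 3 identifies an optimal Matérn kernel. Section 4 treats classification and the Wasserstein distance. Section 5 discusses the scope of the results, and Section 6 summarizes them. The proofs are in Appendix C.

**Notations.** We allow $1\le d\le\infty$, with $\mathbb R^\infty=\ell^2$ and $n^{1/\infty}=1$. The Euclidean norm is $|\cdot|$. Throughout, $n\ge3$ and
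$$D=\min(d,\log n),\qquad L=\log(\Delta/n^{1/d}).$$
The letters $c,C$ denote positive universal constants that may change from line to line. The vector $Z$ is standard Gaussian.

## 2 Certificates with a fixed kernel

We first define the loss of a kernel and put it in dual form. We then compute its smallest value.

### 2.1 Preliminaries on certificates and interpolation

Let $\mathcal X$ be the closed ball of radius $\Delta$ around the origin of $\mathbb R^d$. A set $S\subset\mathcal X$ is *admissible* if it has at most $n$ points, at mutual distance at least $1$. An intercept does not affect (1), so for $f:S\to\mathbb R$ we set
$$\|f\|_{k,S}=\inf\{\|h\|_{\mathcal H_k}: h+b=f\text{ on }S\text{ for some }b\in\mathbb R\}.$$

**Definition 2.1 (Gap).** The gap of a positive definite kernel $k$ on $\mathcal X$ is
$$G(k)=\operatorname{Lip}(\varphi_k)\cdot\sup\{\|f\|_{k,S}: S\text{ admissible},\ \operatorname{Lip}(f)\le1\},$$
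with $G(k)=\infty$ if either factor is infinite. The optimal gap is $G^*=\inf_kG(k)$.

Each such $f$ extends to a $1$-Lipschitz function on $\mathcal X$, so a lossless method would have gap $1$. The kernel may depend on $n$, $d$ and $\Delta$, but not on the data.

For $\mu\in\mathbb R^S$, write $\langle\mu,f\rangle=\sum_x\mu_xf(x)$ and $\mathcal E_k(\mu)=\sum_{x,y}\mu_x\mu_yk(x,y)$. Hilbert space duality (Appendix B) gives
$$\|f\|_{k,S}\le A\iff \langle\mu,f\rangle^2\le A^2\,\mathcal E_k(\mu)\ \text{ whenever }\textstyle\sum_x\mu_x=0.\tag{2}$$

Reverdi et al. [14, Theorem 4.1] show that, for a continuous shift-invariant kernel, $\operatorname{Lip}(\varphi_k)^2$ is the largest eigenvalue of the second moment matrix of the spectral measure. It is infinite if that moment is infinite. For Gaussian mixtures this reads
$$k(x,y)=\int e^{-\lambda|x-y|^2}\,d\pi(\lambda)\quad\Longrightarrow\quad\operatorname{Lip}(\varphi_k)^2=2\int\lambda\,d\pi(\lambda).\tag{3}$$
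By restriction to lines, (3) also holds for $d=\infty$.

### 2.2 The optimal gap

**Theorem 2.2.** *If $\Delta\ge10^8n^{1/d}$, then*
$$c\sqrt{nDL}\le G^*\le C\sqrt{nDL}.$$
*The upper bound is attained by an explicit mixture of Gaussian kernels.*

The proof, in Appendix C.5, combines the next four propositions. Let $q_t$ be the density of $\mathcal N(0,tI)$ and let $P_tu=q_t*u$. For a finite set $S$, put
$$m_t(\theta)=\max_{x\in S}q_t(\theta-x),$$
and let $N(\theta)$ be the point of $S$ nearest to $\theta$, with ties broken in a fixed order. When $d=\infty$, these objects are defined on the span of $S$. The integral $\int m_t\le|S|$ is the Shtarkov sum of the Gaussian model indexed by $S$; see [12].

The first proposition gives a kernel in which Gaussian averages are cheap to represent, in every dimension.

**Proposition 2.3.** *With $\beta=\frac14+\omega^2$, define*
$$\kappa_t(x,y)=\int_{\mathbb R}e^{-\beta|x-y|^2/(2t)}\,\frac{d\omega}{2\pi\beta^2}.$$
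*Then $\operatorname{Lip}(\varphi_{\kappa_t})^2=1/t$. For every finite $S$, every $\mu\in\mathbb R^S$ and every bounded measurable $u$,*
$$\langle\mu,P_tu\rangle^2\le\mathcal E_{\kappa_t}(\mu)\int u^2m_t .$$

The proof is in Appendix C.1. It writes $\kappa_t$ as an integral kernel with features $\log_+(q_t(\theta-x)/\tau)$, which vanish on $S$ when $\tau\ge m_t(\theta)$. The kernel belongs to the family of homogeneous kernels on densities studied by Fuglede [8] and by Hein and Bousquet [10].

We apply this to the nearest neighbor predictor, smoothed at all scales. The main estimate says that the total cost does not depend on the number of scales.

**Proposition 2.4.** *Let $S\subset\mathbb R^d$ have at most $n$ points, let $t_0>0$, and let $t_j=2^jt_0$. Then*
$$\sum_{j\ge0}\frac1{t_j}\int\mathbb E\,\big|N(\theta+\sqrt{t_j}Z)-N(\theta)\big|^2\,m_{t_j}(\theta)\,d\theta\le CnD .$$

The proof, in Appendix C.2, divides $m_t$ among the points using the farthest-first ordering of Gonzalez [9]. If noise moves the nearest neighbor of a point far away at one scale, then the share of that point is small a few scales later.

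**Proposition 2.5.** *Let $\Delta\ge1$, let $S$ be admissible, and let $\operatorname{Lip}(f)\le1$. Take $t_0\in[\frac1{512D},\frac1{256D}]$ and $t_j=2^jt_0$, and let $J$ be the last index with $t_J\le\Delta^2/D$. There are a constant $b$ and bounded functions $u_j$ such that*
$$f=b+\sum_{j=0}^JP_{t_j}u_j\quad\text{on }S.$$
*The numbers $B_j=t_j^{-1}\int u_j^2m_{t_j}$ satisfy $\sum_jB_j\le CnD$. If $D=d$, they also satisfy*
$$B_j\le Cd\,\big(7\Delta^2/(dt_j)\big)^{d/2},\qquad1\le j\le J.$$

The proof is in Appendix C.3. This decomposition plays the role of the nested grids of Indyk and Thaper [11], whose indicator features are not Lipschitz.

For the lower bound, we show that every Lipschitz feature map nearly annihilates some signed measure on a separated set.

**Proposition 2.6.** *Let $\Delta\ge10^8n^{1/d}$ and $\operatorname{Lip}(\varphi_k)\le1$. There are $s\in[1,C\Delta/n^{1/d}]$, a set $S\subset\mathcal X$ of at most $n$ points at mutual distance at least $s$, and a nonzero $\mu\in\mathbb R^S$ with zero sum, such that*
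$$\sqrt{\mathcal E_k(\mu)}\le\frac{Cs\,\|\mu\|_1}{\sqrt{nDL}} .$$

The proof is in Appendix C.4. It selects a scale at which $\varphi_k$ is close to a polynomial, in the manner of Dorronsoro's theorem [6], and then cancels the polynomial by counting dimensions. Moment cancellation produces the same quantity $\min(d,\log n)$ in the separation bounds for Gaussian mixtures of Regev and Vijayaraghavan [13].

**Remark 2.7 (Approximate fitting).** Theorem 2.2 remains true if we drop the separation assumption and allow an error of $1/4$ at each input. For the upper bound, omit the correction $v$ in Appendix C.3, which is the only use of separation. For the lower bound, the labels in Appendix C.5 have modulus at least $1/2$, so only a factor $2$ is lost.

**Remark 2.8 (Operators).** Theorem 2.2 also holds for Hilbert-valued labels and operator-valued kernels, which is the setting of [15]. The construction of the $u_j$ is linear in $f$, and its estimates hold with norms in place of absolute values. This gives the upper bound for the kernel $k\cdot\mathrm{Id}$. For the lower bound, given an operator-valued kernel $K$, take labels along a unit vector $e$. Passing from $K$ and $h$ to $\langle e,Ke\rangle$ and $\langle e,h\rangle$ increases neither factor in (1).

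## 3 Application to Matérn kernels

The Matérn kernel of smoothness $\nu$ and length scale $\ell$ is
$$k_{\nu,\ell}(x,y)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-|x-y|^2/(4\ell^2v)}\,v^{\nu-1}e^{-v}\,dv .$$
Its feature map is Lipschitz exactly when $\nu>1$ [14]. In this normalization, (3) gives
$$\operatorname{Lip}(\varphi_{k_{\nu,\ell}})^2=\frac1{2\ell^2(\nu-1)}.\tag{4}$$
A smoothness just above this threshold is optimal.

**Theorem 3.1.** *Let $\Delta\ge e$, $\ell=\Delta/\sqrt D$ and $\nu=1+1/(4\log\Delta)$. Then*
$$G(k_{\nu,\ell})\le C\sqrt{nD\log\Delta}.$$

The proof is in Appendix C.6. In the range of Theorem 2.2, this kernel is optimal up to a constant whenever $\Delta\ge n^{2/d}$. That condition is automatic if $d\ge\log n$.

**Example 1 (Gaussian).** Let $k(x,y)=e^{-|x-y|^2/(2\ell^2)}$, so that $\operatorname{Lip}(\varphi_k)=1/\ell$. Two points at distance $\Delta$, with labels $0$ and $\Delta$, give $G(k)\ge\Delta/(\sqrt2\ell)$. Next take the points $-1,0,1$ of a line, with labels $1,0,1$, and $\mu=(1,-2,1)$. For $\xi\sim\mathcal N(0,\ell^{-2})$,
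$$\mathcal E_k(\mu)=\mathbb E(2-2\cos\xi)^2\le3/\ell^4,$$
so $G(k)\ge2\ell/\sqrt3$ by (2). Multiplying the two bounds gives $G(k)\ge\sqrt{\Delta/2}$ for every bandwidth, already with three points.

## 4 Application to classification and the Wasserstein distance

Consider at most $n$ points with labels $y_x\in\{-1,1\}$, both of which occur. Call the data *$r$-separated* if points with opposite labels are at distance at least $2r$. The nearest neighbor rule then resists all perturbations of these points of size less than $r$. The radius that (1) certifies for a predictor $h+b$ is
$$\frac{\min_xy_x(h(x)+b)}{\operatorname{Lip}(\varphi_k)\|h\|_{\mathcal H_k}} .$$

**Theorem 4.1.** *Let $r>0$.*

*(i) With the kernel $\kappa_t$, $t=r^2/(64D)$, every $r$-separated data set admits a predictor of certified radius at least $r/(16\sqrt{nD})$.*

*(ii) For every kernel on $\mathbb R^d$ with $0<\operatorname{Lip}(\varphi_k)<\infty$, there is an $r$-separated data set on which no predictor has certified radius above $Cr/\sqrt{nD}$.*

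The proof is in Appendix C.7.

The gap also has a meaning for measures. Write $\mathrm{MMD}_k(\mu_1,\mu_2)=\mathcal E_k(\mu_1-\mu_2)^{1/2}$. Vayer and Gribonval [16] ask when such a norm controls the Wasserstein distance on a class of measures. For separated atomic measures we obtain the best constant, up to universal factors.

**Corollary 4.2.** *Let $\Delta\ge10^8n^{1/d}$. Consider the kernels with $\mathrm{MMD}_k\le W_1$ on all finitely supported probability measures on $\mathcal X$. Over these kernels, the infimum of the constants $A$ such that $W_1\le A\cdot\mathrm{MMD}_k$, for all pairs supported in a common admissible set, is of order $\sqrt{nDL}$.*

Indeed, the first condition is equivalent to $\operatorname{Lip}(\varphi_k)\le1$. By (2) and Kantorovich duality, the infimum equals $G^*$.

## 5 Scope of the results and an open question

The factor $\sqrt{DL}$ is the cost of choosing the kernel before seeing the inputs. If $S$ is known, John's theorem gives a Euclidean norm on zero-sum vectors between $W_1/\sqrt{n-1}$ and $W_1$. Kirszbraun's theorem extends the corresponding feature map to $\mathcal X$. For scalar labels on this $S$, the gap is then at most $\sqrt{n-1}$.

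Our lower bounds concern the certificate (1) on worst-case data. They do not apply to other certificates, such as that of [4], or to the true Lipschitz constant of the predictor. The proofs also rely on the Euclidean structure of the inputs.

**Open question.** What is the optimal gap when perturbations are measured in the $\ell^p$ norm, in particular for $p=\infty$?

## 6 Conclusion

We determined, up to universal constants, how much the RKHS certificate loses with the best fixed kernel. The loss grows like the square root of the sample size. Its dependence on the dimension saturates at $d\approx\log n$, and its dependence on the resolution is only the square root of a logarithm. Unless the data are nearly as dense as a packing, a Matérn kernel that is barely smooth enough to have a Lipschitz feature map attains this rate.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $D$, $L$ | $\min(d,\log n)$ and $\log(\Delta/n^{1/d})$ |
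| $G(k)$, $G^*$ | gap of $k$ and optimal gap |
| $\mathcal E_k(\mu)$ | quadratic form of the Gram matrix |
| $q_t$, $P_t$ | Gaussian density of variance $t$ and convolution with it |
| $m_t$ | maximum of the densities $q_t(\cdot-x)$ over $x\in S$ |
| $N$ | nearest point map onto $S$ |

## Appendix B. Background

**Duality.** If $h+b=f$ on $S$ and $\mu$ has zero sum, then $\langle\mu,f\rangle=\langle h,\sum_x\mu_x\varphi_k(x)\rangle$. Cauchy–Schwarz gives one direction of (2). Conversely, the inequality in (2) makes $\sum_x\mu_x\varphi_k(x)\mapsto\langle\mu,f\rangle$ a well-defined functional of norm at most $A$. Let $h$ represent it. Then $f-h$ is orthogonal to all zero-sum vectors, so it is constant on $S$.

**Gaussian estimates** [3, Section 2.5 and Theorem 5.6]. The expected maximum of $p$ standard Gaussian variables is at most $\sqrt{2\log p}$. If $F$ is $1$-Lipschitz, each tail of $F(Z)-\mathbb EF(Z)$ at level $s$ has probability at most $e^{-s^2/2}$. Consequently,
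$$(\mathbb EF(Z)^4)^{1/2}\le C\big(1+(\mathbb EF(Z))^2\big).\tag{5}$$

**Nearest points.** For $2\le|S|\le n$, define
$$M(z)=\max_{x\ne x'\in S}\frac{\langle z,x-x'\rangle}{|x-x'|}.$$
This function is $1$-Lipschitz and $0\le M(z)\le|z|$. Hence
$$\mathbb EM(Z)\le2\sqrt D,\qquad\mathbb EM(Z)^4\le CD^2.\tag{6}$$
If $x\in S$ and $y=N(x+\sqrt tz)-x$, then $|\sqrt tz-y|\le|\sqrt tz|$. Therefore
$$|y|^2\le2\sqrt t\,\langle z,y\rangle,\qquad|y|\le2\sqrt t\,M(z).\tag{7}$$
In particular,
$$\mathbb E|N(x+\sqrt tZ)-x|\le4\sqrt{tD}.\tag{8}$$

## Appendix C. Proofs

### C.1 Proof of Proposition 2.3

By (3), $\operatorname{Lip}(\varphi_{\kappa_t})^2=t^{-1}\int d\omega/(2\pi\beta)=1/t$.

For $a>0$, the Fourier transform of $s\mapsto(\log a-s)_+e^{s/2}$ is $a^{1/2+i\omega}(\frac12+i\omega)^{-2}$. The substitution $\tau=e^s$ and Plancherel's theorem give
$$\int_0^\infty\log_+\frac a\tau\,\log_+\frac{a'}\tau\,d\tau=\int_{\mathbb R}a^{1/2+i\omega}\,(a')^{1/2-i\omega}\,\frac{d\omega}{2\pi\beta^2}.$$
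Completing the square gives
$$\int q_t(\theta-x)^{1/2+i\omega}q_t(\theta-y)^{1/2-i\omega}\,d\theta=e^{-\beta|x-y|^2/(2t)}.$$
Put $\phi_x(\theta,\tau)=\log_+(q_t(\theta-x)/\tau)$. By Fubini's theorem, $\kappa_t(x,y)=\iint\phi_x\phi_y\,d\tau\,d\theta$.

We have $\int_0^\infty\phi_x\,d\tau=q_t(\theta-x)$. For $x\in S$, the function $\phi_x$ vanishes when $\tau\ge m_t(\theta)$. Thus
$$\langle\mu,P_tu\rangle=\iint u(\theta)\mathbf 1_{\{\tau<m_t(\theta)\}}\sum_x\mu_x\phi_x(\theta,\tau)\,d\tau\,d\theta .$$
The claim follows by Cauchy–Schwarz. ∎

### C.2 Proof of Proposition 2.4

We may assume $|S|\ge2$.

**Step 1: ordering the points.** Choose $x_1\in S$. For $i\ge2$, let $x_i$ be a point of $S$ farthest from $\{x_1,\dots,x_{i-1}\}$, and let $r_i$ be its distance to that set. Put $r_1=r_2$. The sequence $(r_i)$ is nonincreasing, and $|x_i-x_l|\ge r_i$ for $l<i$. Every point of $S$ lies within $r_i$ of $\{x_1,\dots,x_i\}$.

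Write $m_t=\sum_im_{t,i}$, where $m_{t,1}=q_t(\cdot-x_1)$ and
$$m_{t,i}(\theta)=\Big(q_t(\theta-x_i)-\max_{l<i}q_t(\theta-x_l)\Big)_+ .$$
Define
$$\eta_i(t,z)=\frac{m_{t,i}(x_i+\sqrt tz)}{q_t(\sqrt tz)}\in[0,1],\qquad R_i(t,z)=\frac{|N(x_i+\sqrt tz)-x_i|^2}{t}.$$
Let $\tilde Z=(Z+Z')/\sqrt2$, with $Z'$ an independent copy of $Z$. By the triangle inequality through $x_i$, the sum to be bounded is at most $\sum_{i,j}a_{ij}$, where
$$a_{ij}=\mathbb E\Big[\eta_i(t_j,Z)\big(2R_i(t_j,Z)+4R_i(2t_j,\tilde Z)\big)\Big].$$

**Step 2: one function controls both factors.** Put $W_1=0$. For $i\ge2$, let $y_l=x_l-x_i$ and
$$W_i(t,z)=\max_{l<i}\Big(\frac{\langle z,y_l\rangle}{|y_l|}-\frac{|y_l|}{2\sqrt t}\Big)_+,\qquad w_i(t)=\mathbb EW_i(t,Z).$$
The function $W_i$ is $1$-Lipschitz in $z$, nondecreasing in $t$, and at most $M$. In particular $w_i(t)^2\le4D$.

If $\eta_i(t,z)>0$, then $x_i+\sqrt tz$ is closer to $x_i$ than to every earlier point, so $W_i(t,z)=0$. By Gaussian concentration this event has probability at most $e^{-w_i(t)^2/2}$. Also, $\mathbb E\eta_i=\int m_{t,i}$ is at most the total variation distance between two Gaussians of covariance $tI$ whose centers are $r_i$ apart. Hence, for $i\ge2$,
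$$\mathbb E\eta_i(t,Z)\le\min\big(e^{-w_i(t)^2/2},\ r_i/\sqrt t\big).\tag{9}$$

Next, for every $i\ge1$,
$$R_i(t,z)\le16\,W_i(64t,z)^2+\frac{r_i^2}t+\frac{4r_iM(z)}{\sqrt t}.\tag{10}$$
To prove this, put $\sigma=\sqrt t$, $W=W_i(64t,z)$ and $y=N(x_i+\sigma z)-x_i$. Choose $l\le i$ such that $y'=x_l-x_i$ satisfies $|y-y'|\le r_i$. Then $\langle z,y-y'\rangle\le r_iM(z)$, and
$$\langle z,y'\rangle\le|y'|W+\frac{|y'|^2}{16\sigma}\le4\sigma W^2+\frac{|y'|^2}{8\sigma}\le4\sigma W^2+\frac{|y|^2+r_i^2}{4\sigma}.$$
Inserting these bounds in $|y|^2\le2\sigma\langle z,y\rangle$ and rearranging gives (10).

**Step 3: the scales $t_j\ge r_i^2/D$.** Insert (10) in $a_{ij}$. By (6), the last two terms of (10) give geometric series in $j$ with sum at most $CD$. The first term vanishes for $i=1$. For $i\ge2$, Cauchy–Schwarz, (5) and (9) bound its contribution by
$$C\big(1+w_i(t_{j+7})^2\big)\min\Big(e^{-w_i(t_j)^2/4},\ (r_i^2/t_j)^{1/4}\Big).$$
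Over the scales $t_j>r_i^2$, the second entry of the minimum gives a sum of at most $CD$. At most $1+\log_2D$ scales remain. For each of them,
$$\big(1+w_i(t_{j+7})^2\big)e^{-w_i(t_j)^2/4}\le C+w_i(t_{j+7})^2-w_i(t_j)^2 .$$
The differences telescope to at most $28D$. Thus these scales contribute at most $CD$ for each $i$.

**Step 4: the scales $t_j<r_i^2/D$.** Since $\eta_i\le1$, their contribution is at most
$$6\,\mathbb E\sum_{t_j<2r_i^2/D}R_i(t_j,Z).$$
Fix $z$, and let $y=N(x_i+\sqrt{t_j}z)-x_i$.

If $|y|>r_i/16$, then (7) gives $R_i\le4M^2$ and $1\le32M\sqrt{t_j}/r_i$. So $R_i\le CM^4t_j/r_i^2$. These terms have expected sum at most $C\,\mathbb EM^4/D\le CD$.

For the other terms, let $A_i$ be the set of $s\in2^{\mathbb Z}$ such that $s\le r_i/16$ and some point of $S$ has distance in $[s,2s)$ from $x_i$. If $|y|\in[s,2s)$, then $R_i\le4s^2/t_j$, and $t_j\ge s^2/(4M^2)$ by (7). The terms belonging to one $s$ therefore sum to at most $32M^2$. Their total expectation is at most $CD|A_i|$.

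It remains to show that $\sum_i|A_i|\le3n$. Let $s\in A_i$. Every point of $S$ is at distance less than $s/2$ from the initial segment $\{x_l:r_l\ge s/2\}$. So there is an index $l$ with
$$r_l\ge s/2,\qquad s/2<|x_l-x_i|<5s/2 .$$
Since $5s/2<r_i$, we have $l>i$, and hence $r_l<5s/2$. Each $l$ is thus associated with at most three values of $s$. The pair $(l,s)$ determines $i$, because two candidates $i<i'$ would satisfy $|x_i-x_{i'}|<5s<r_{i'}$. This proves the count and the proposition. ∎

### C.3 Proof of Proposition 2.5

We may assume $|S|\ge2$. Subtracting a constant, suppose that $f$ vanishes at some point of $S$. Then $g=f\circ N$ satisfies $|g|\le2\Delta$.

By (8), $\mathbb E|N(x+\sqrt{t_0}Z)-x|\le1/4$ for $x\in S$. Hence $|f-P_{t_0}g|\le1/4$ on $S$. Since distinct points are at distance at least $1$, the stochastic matrix
$$T_{xy}=\mathbb P\big(N(x+\sqrt{t_0}Z)=y\big)$$
has diagonal entries at least $3/4$. So $\|I-T\|_{\infty\to\infty}\le1/2$. There is therefore $v:S\to[-\frac12,\frac12]$ with $Tv=f-P_{t_0}g$ on $S$. Note that $Tv=P_{t_0}(v\circ N)$.

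Since $P_{t_j}P_{t_j}=P_{t_{j+1}}$, we have on $S$
$$f=P_{t_0}(v\circ N)+\sum_{j<J}P_{t_j}(g-P_{t_j}g)+P_{t_J}g .$$
This defines the $u_j$, with $v\circ N$ included in $u_0$. By Jensen's inequality,
$$|g-P_{t_j}g|^2(\theta)\le\mathbb E|N(\theta+\sqrt{t_j}Z)-N(\theta)|^2 .$$
The middle terms are therefore bounded by Proposition 2.4. For the other two, use $\int m_t\le n$, together with $v^2/t_0\le128D$ and $g^2/t_J\le8D$. This gives $\sum_jB_j\le CnD$.

Now let $D=d$, $1\le j\le J$ and $t=t_j$. Put $\rho=\operatorname{dist}(\theta,S)$. We have $|N(\theta+\sqrt tZ)-N(\theta)|\le2\rho+2\sqrt t|Z|$. Hence $u_j^2/t\le8d(1+\rho^2/t)$, and this also holds for $j=J$. It follows that
$$B_j\le Cd\,(2\pi t)^{-d/2}\int e^{-\rho^2/(4t)}\,d\theta .$$
Let $A=\Delta^2/(dt)\ge1$. Since $\rho^2\ge|\theta|^2/2-\Delta^2$,
$$e^{-\rho^2/(4t)}\le e^{-\rho^2/(4tA)}\le e^{d/4}e^{-|\theta|^2/(8tA)}.$$
Integrating gives $B_j\le Cd(4\sqrt e\,A)^{d/2}\le Cd(7A)^{d/2}$. ∎

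### C.4 Proof of Proposition 2.6

Fix a finite dimension $m\le d$, a number $\Lambda\ge4$ and an integer $K\ge1$. They are chosen in Step 3.

**Step 1: polynomial approximation on a cube.** On $[-1,1]^m$ with the uniform probability measure, use the orthonormal basis of products of Legendre polynomials. For a multi-index $\alpha$, put $\lambda_\alpha=\sum_i\alpha_i(\alpha_i+1)$. Let $\Pi$ be the span of the basis elements with $\lambda_\alpha\le\Lambda$. It contains the affine functions.

In one variable, the first derivatives of the normalized Legendre polynomials are orthogonal for the weight $1-x^2$, with squared norms $\lambda_\alpha$. The second derivatives are orthogonal for the weight $(1-x^2)^2$, with squared norms $\lambda_\alpha(\lambda_\alpha-2)$. Thus a smooth function $g$ with coefficients $g_\alpha$ satisfies
$$\sum_\alpha(\lambda_\alpha^2-2\lambda_\alpha)|g_\alpha|^2=\sum_{i,l}\operatorname{avg}\,(1-x_i^2)(1-x_l^2)|\partial_i\partial_lg|^2 .$$
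For $\lambda>\Lambda$ we have $\lambda^2-2\lambda\ge\Lambda^2/2$. Rescale to a cube of side $a$, and put $\Omega=2\sqrt\Lambda/a$. In the normalized $L^2$ norm of that cube,
$$\operatorname{dist}(g,\Pi)^2\le2\Omega^{-4}\operatorname{avg}\sum_{i,l}|\partial_i\partial_lg|^2.\tag{11}$$
Summing over coordinates, (11) also holds for Hilbert-valued functions and polynomials.

**Step 2: choosing a scale.** The cube $Q=[0,\Delta/\sqrt m]^m$ lies in $\mathcal X$. Expand $\varphi_k$ in the orthonormal cosine basis of $Q$, with frequencies $\xi$ and coefficients $\hat\varphi(\xi)\in\mathcal H_k$. Each partial derivative of $\varphi_k$ has norm at most $1$ almost everywhere. Integration by parts and Bessel's inequality give
$$\sum_\xi|\xi|^2\|\hat\varphi(\xi)\|^2\le m .$$

For $0\le j<K$, divide $Q$ into cubes of side $a_j=2^{-j}\Delta/\sqrt m$, and put $\Omega_j=2\sqrt\Lambda/a_j$. Let $\varepsilon_j^2$ be the average of $\operatorname{dist}(\varphi_k,\Pi)^2$ over these cubes. Split the cosine series at $|\xi|=\Omega_j$. Apply (11) on each cube to the low frequencies, and approximate the high frequencies by zero. Parseval's identity on $Q$ gives
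$$\varepsilon_j^2\le4\sum_\xi\min\big(1,|\xi|^4/\Omega_j^4\big)\|\hat\varphi(\xi)\|^2 .$$
The $\Omega_j$ double at each step, so $\sum_j\min(\Omega_j^2,|\xi|^4/\Omega_j^2)\le\frac83|\xi|^2$. Hence $\sum_j\Omega_j^2\varepsilon_j^2\le11m$.

There are thus an index $j<K$, a cube $Q'$ of side $a=a_j$, and a map $\psi$ such that $\varphi_k-\psi$ is an $\mathcal H_k$-valued polynomial from $\Pi$ on $Q'$, and
$$\operatorname{avg}_{Q'}\|\psi\|^2\le\varepsilon^2:=\frac{3ma^2}{K\Lambda}.\tag{12}$$

**Step 3: choosing the points.**

*Case $n\ge1000$.* Take
$$m=\min\big(d,\lfloor\log n/\log1000\rfloor\big),\qquad p=n^{1/m},\qquad\Lambda=m(p/100)^2 .$$
Then $m\ge cD$, $p\ge1000$, and $n^{1/d}\le p\le10^6n^{1/d}$. Moreover,
$$\dim\Pi\le\sum_\alpha e^{m(1-\lambda_\alpha/\Lambda)}\le\big(e(1+p/100)\big)^m\le(0.03\,p)^m\le n/8 .$$
Let $K$ be the number of $j\ge0$ with $2^{-j}\Delta/(50p)\ge1$. The assumption on $\Delta$ gives $K\ge cL$. For the cube of Step 2, put $s=a\sqrt m/(50p)$. Then $1\le s\le\Delta/n^{1/d}$, and (12) gives $\varepsilon^2\le Cs^2/(mK)$.

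Draw $n$ independent uniform points in $Q'$. A ball of radius $s$ has volume at most $(5s/\sqrt m)^m\le a^m/(10n)$. So a given point has another point within distance $s$ with probability at most $1/10$. It has $\|\psi\|^2>10\varepsilon^2$ with probability at most $1/10$. Discard both kinds of points. For some outcome, the remaining set $S$ has at least $4n/5$ points.

The Gram matrix of $(\psi(x))_{x\in S}$ has trace at most $10n\varepsilon^2$. At most $n/8$ of its eigenvalues therefore exceed $80\varepsilon^2$. Let $V\subset\mathbb R^S$ be the space of vectors orthogonal to the corresponding eigenvectors and to the restrictions of $\Pi$ to $S$. Then $\dim V\ge n/2$.

Let $\mu$ be an extreme point of $V\cap[-1,1]^S$. At least $\dim V$ of its coordinates have modulus $1$, so $\|\mu\|_1\ge n/2$. It has zero sum, since $\Pi$ contains the constants. Finally,
$$\mathcal E_k(\mu)=\Big\|\sum_x\mu_x\psi(x)\Big\|^2\le80n\varepsilon^2\le\frac{Cs^2\|\mu\|_1^2}{nDL}.$$

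*Case $3\le n<1000$.* Take $m=1$ and $\Lambda=4$, so that $\Pi$ is the space of affine functions. Let $K\ge cL$ be the number of $j\ge0$ with $2^{-j}\Delta\ge3$, and put $s=a/3$. For $x$ uniform in the first third of $Q'$, let $S=\{x,x+s,x+2s\}$ and $\mu=(1,-2,1)$. This vector annihilates $\Pi$. By (12), the mean of $\mathcal E_k(\mu)$ is at most $18\varepsilon^2\le Cs^2/L$. Since $n$ and $D$ are bounded, some choice of $x$ gives the claim. ∎

### C.5 Proof of Theorem 2.2

**Upper bound.** Fix $t_0=1/(256D)$. For weights $\pi_j>0$, let
$$k=\sum_{j=0}^J\pi_j\,t_j\,\kappa_{t_j}.$$
By (3) and Proposition 2.3, $\operatorname{Lip}(\varphi_k)^2=\sum_j\pi_j$. For every zero-sum $\mu$, Propositions 2.3 and 2.5 give
$$\langle\mu,f\rangle^2\le\Big(\sum_j\sqrt{B_j\,t_j\,\mathcal E_{\kappa_{t_j}}(\mu)}\Big)^2\le\Big(\sum_j\frac{B_j}{\pi_j}\Big)\mathcal E_k(\mu).\tag{13}$$
By (2), it suffices to find weights, independent of the data, with $\sum_j\pi_j\le CL$ and $\sum_jB_j/\pi_j\le CnD$.

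If $d>\log n$, then $n^{1/d}\le e$ and $J+1\le CL$. We take $\pi_j=1$.

If $d\le\log n$, let $j_*$ be the first index with $t_{j_*}\ge7\Delta^2/(dn^{2/d})$. Then $1\le j_*\le CL$. Proposition 2.5 gives $B_j\le Cnd\,2^{-(j-j_*)/2}$ for $j_*\le j\le J$. We take $\pi_j=\min(1,2^{-(j-j_*)/4})$.

**Lower bound.** If $G(k)$ is finite, then $0<\operatorname{Lip}(\varphi_k)<\infty$. Multiplying $k$ by a constant leaves $G(k)$ unchanged, so assume $\operatorname{Lip}(\varphi_k)=1$. Take $s$, $S$ and $\mu$ from Proposition 2.6, and remove the points where $\mu_x=0$. The labels $f(x)=\frac s2\operatorname{sign}\mu_x$ are $1$-Lipschitz, and $\langle\mu,f\rangle=\frac s2\|\mu\|_1$. By (2), $\|f\|_{k,S}\ge c\sqrt{nDL}$. ∎

### C.6 Proof of Theorem 3.1

Use (13) with $\pi_j=1$, and integrate over $t_0\in[\frac1{512D},\frac1{256D}]$ against $dt_0/t_0$. Since $\ell^2=\Delta^2/D$, we obtain
$$\langle\mu,f\rangle^2\le CnD\int_{1/(512D)}^{\ell^2}\mathcal E_{\kappa_t}(\mu)\,dt\le CnD\int_0^{\ell^2}(t/\ell^2)^{\nu-1}\mathcal E_{\kappa_t}(\mu)\,dt .$$
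The second inequality uses $(512\Delta^2)^{\nu-1}\le C$.

Let $F(v)=\sum_{x,y}\mu_x\mu_ye^{-|x-y|^2/(4\ell^2v)}$, which is nonnegative. Insert the definition of $\kappa_t$ and substitute $t=2\beta\ell^2v$. The last integral becomes
$$\ell^2\int_{\mathbb R}\frac{(2\beta)^\nu}{2\pi\beta^2}\int_0^{1/(2\beta)}v^{\nu-1}F(v)\,dv\,d\omega .$$
Since $1/(2\beta)\le2$, the inner integral is at most $e^2\Gamma(\nu)\,\mathcal E_{k_{\nu,\ell}}(\mu)$. Since $1<\nu\le5/4$, we have $\int\beta^{\nu-2}d\omega\le C$. Hence
$$\langle\mu,f\rangle^2\le CnD\,\ell^2\,\mathcal E_{k_{\nu,\ell}}(\mu).$$
By (2) and (4), $G(k_{\nu,\ell})^2\le CnD/(\nu-1)\le CnD\log\Delta$. ∎

### C.7 Proof of Theorem 4.1

(i) Let $g(\theta)=y_{N(\theta)}$. By (8) and Markov's inequality, for $x\in S$,
$$\mathbb P\big(g(x+\sqrt tZ)\ne y_x\big)\le\frac{4\sqrt{tD}}{2r}=\frac14 .$$
So $y_xP_tg(x)\ge1/2$. By Proposition 2.3 and (2), some predictor $h+b$ equals $P_tg$ on $S$ and has $\|h\|^2\le\int m_t\le n$. Since $\operatorname{Lip}(\varphi_{\kappa_t})=8\sqrt D/r$, its certified radius is at least $r/(16\sqrt{nD})$.

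(ii) Rescale the inputs and the kernel so that $r=1/2$ and $\operatorname{Lip}(\varphi_k)=1$. Apply Proposition 2.6 with $\Delta=10^8n^{1/d}$, so that $1\le s\le C$. Label the support of $\mu$ by $y_x=\operatorname{sign}\mu_x$. These data are $r$-separated, and every predictor satisfies
$$\|\mu\|_1\min_xy_x(h(x)+b)\le\langle\mu,h\rangle\le\|h\|_{\mathcal H_k}\sqrt{\mathcal E_k(\mu)}\le\frac{C\|\mu\|_1\|h\|_{\mathcal H_k}}{\sqrt{nD}} .$$
Dividing by $\|\mu\|_1\|h\|_{\mathcal H_k}$ gives the claim. ∎
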